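# The Price of Convex Penalties in Private Sparse Regression and Federated Greedy Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The fixed-point theory behind ADMM needs nonexpansive steps, while rate-optimal private sparse regression uses a discontinuous step, peeling. We show that nonexpansiveness has a polynomial price. Take $n$ bounded records and an $s$-sparse parameter in the unit $\ell_1$ ball, with $\epsilon\le1$, $\delta\le c/n$ and $d\ge(n\epsilon)^{2/3}\ge s$. Every $(\epsilon,\delta)$-private estimator whose fitted values are nonexpansive in the responses has worst-case error $\Omega(\sqrt s\,(n\epsilon)^{-2/3})$. The privacy term for peeling is $\tilde O(s/(n\epsilon))$. Our bound covers least squares with any random, data-independent convex penalty.

An episodic greedy bandit algorithm that uses such penalties, with $M$ clients and $T$ rounds, has regret $\Omega(\sqrt s\,(MT)^{1/3}\epsilon^{-2/3})$ on well-conditioned instances without a margin condition. This holds under the same conditions with $n=MT$, when $s^{3/2}/\epsilon\lesssim MT\lesssim\epsilon^{-4}$. A LASSO perturbed by Gumbel noise matches both lower bounds up to logarithms whenever the privacy term dominates.

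## 1 Introduction

We study sparse linear contextual bandits under differential privacy, in the central and federated models. Anonymous (2025), henceforth *the source paper*, proposes one template for all these settings. It plays greedily in doubling episodes and refits a private LASSO by ADMM after each episode. The stated cost of privacy is $\tilde O(s/(n\epsilon))$ in estimation and $\tilde O(s^{3/2}/\epsilon)$ in regret. The latter has no polynomial dependence on the horizon or the number of clients.

That analysis treats the server step as a proximal operator and invokes a convergence theorem for contractions. The step actually used is peeling, a noisy top-$s$ selection, which is discontinuous. The natural repair is to substitute the proximal map of a suitably randomized convex penalty. The standard theory of ADMM would then apply, and the limit would be a penalized least-squares estimator. Without privacy this costs nothing beyond logarithms, since the LASSO is near-optimal on well-conditioned designs. We therefore ask:

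*How small can the cost of privacy be if the server step really is the proximal map of a convex function?*

**Example 1.1.** *Let $N=MT$ be large, $M\le\sqrt N$, $d=N$, $s=1$, $\epsilon=N^{-1/2}$ and $\delta=N^{-2}$. On well-conditioned two-armed instances, a private episodic greedy algorithm can achieve regret $\tilde O(N^{1/2})$. If it must use least squares with a data-independent convex penalty, the best achievable regret is $\tilde\Theta(N^{2/3})$.*

Table 1: Privacy terms up to logarithms, for $d\ge(n\epsilon)^{2/3}$, with $n=MT$ for regret. The theorems give the parameter ranges.

| | Estimation error | Regret |
|---|---|---|
| Upper bound stated in the source paper | $s/(n\epsilon)$ | $s^{3/2}/\epsilon$ |
| Existing lower bounds, all algorithms | $s/(n\epsilon)$ | $\sqrt s/\epsilon$ ($s/\epsilon$ if $\delta=0$) |
| **Convex penalties, lower bound** | $\sqrt s\,(n\epsilon)^{-2/3}$ | $\sqrt s\,(MT)^{1/3}\epsilon^{-2/3}$ |
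| **Convex penalties, upper bound** | $\sqrt s\,(n\epsilon)^{-2/3}$ | $\sqrt s\,(MT)^{1/3}\epsilon^{-2/3}$ |

The existing lower bounds are those of Cai et al. (2021) and Chakraborty et al. (2024). Closest to our argument is Talwar et al. (2014), where the exponent $2/3$ governs excess risk over the whole $\ell_1$ ball. We show that convexity carries this difficulty from dense parameters to sparse ones. Appendix A discusses related work.

**Our Contributions:**

1. Theorem 3 bounds the error of every private nonexpansive estimator from below. The penalty need not be separable, and its distribution is arbitrary.
2. Theorem 4 shows that, with data-independent convex penalties, the privacy term of the regret grows polynomially in $MT$ throughout the range where it dominates.
3. Theorems 1 and 2 show that the exponents are exact in that range. The matching estimator solves one convex program, and its noise grows only logarithmically with $d$.

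## 2 Model and Preliminaries

**Central and Federated Models:** There are $M$ clients, $T$ rounds and a trusted server. The central model is $M=1$. In each round, each client receives contexts $(x_1,\dots,x_K)$ in $\mathbb R^d$. These tuples are i.i.d. across clients and rounds. The client picks one context $x$ and observes $y=\langle x,\theta\rangle+\xi$. We call $(x,y)$ a *record*.

The regret $R(T)$ sums $\max_a\langle x_a,\theta\rangle-\langle x,\theta\rangle$ over all clients and rounds. The *greedy arm* for $z\in\mathbb R^d$ maximizes $\langle x_a,z\rangle$, with ties going to the lowest index.

**Assumption 2.1** (Boundedness). *We have $\|x_a\|_\infty\le1$, $\|\theta\|_0\le s$ and $\|\theta\|_1\le1$. The noise is i.i.d., centered, supported in $[-1,1]$ and independent of the contexts.*

**Assumption 2.2** (Conditioning). *For every $z$, the context $x$ of the greedy arm satisfies $\mathbb E\,xx^\top\succeq\kappa I$, and $\mathbb E\max_a\langle x_a,z\rangle^2\le\nu^2\|z\|_2^2$.*

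We impose no margin condition. This is the case $\alpha=0$ of the source paper.

**Privacy:** An estimator maps $n$ records in $[-1,1]^d\times[-2,2]$, written $(X,y)$, to $\mathbb R^d$. It is *private* if it is $(\epsilon,\delta)$-differentially private under replacement of one record. Throughout, $0<\epsilon\le1$, $0<\delta<1$, and

$$k_n=\min\{d,(n\epsilon)^{2/3}\},\qquad \Lambda_n=\log(11dn/\delta),\qquad \langle u,v\rangle_X=\tfrac1n\langle Xu,Xv\rangle .$$

We write $\|\cdot\|_X$ for the associated seminorm.

**Definition 1** (Convex-penalized estimator). *Such an estimator draws a closed proper convex function $\Psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ independently of the data and returns*

$$\hat\theta\in\arg\min_z\ \tfrac1{2n}\|y-Xz\|_2^2+\Psi(z).$$

*A minimizer must exist. Ties are broken by a rule that depends only on the objective.*

This includes objective perturbation with any noise law, convex regularizer and convex constraint. It also describes the fixed points of consensus ADMM for the squared loss when the server applies the proximal map of $\Psi$.

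**Definition 2** (Lipschitz estimator). *An estimator is $(1+\eta)$-Lipschitz if, for every $X$ and every value of its random seed,*

$$\|X\hat\theta(X,y)-X\hat\theta(X,y')\|_2\le(1+\eta)\|y-y'\|_2 .$$

*It is nonexpansive if this holds with $\eta=0$.*

Let $z$ and $z'$ be convex-penalized estimates from $(X,y)$ and $(X',y')$ with the same $\Psi$. Since $X^\top(y-Xz)/n\in\partial\Psi(z)$, monotonicity of $\partial\Psi$ gives

$$\langle y-Xz,\,X(z'-z)\rangle+\langle y'-X'z',\,X'(z-z')\rangle\le0. \tag{1}$$

For $X=X'$ this reads $\|X(z-z')\|_2^2\le\langle y-y',X(z-z')\rangle$. So convex-penalized estimators are nonexpansive, as is well known (Bellec and Tsybakov, 2017).

**Definition 3** (Episodic greedy algorithm). *Episode $\ell\ge0$ consists of the rounds $2^\ell\le t<2^{\ell+1}$. Clients play greedily for the latest broadcast, which is initially $0$. After the episode, the server applies a private estimator to its $n_\ell=M2^\ell$ records and broadcasts the result. The algorithm is* convex *if each estimator is convex-penalized, with a penalty independent of all contexts and rewards.*

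The law of the penalty may depend on $\ell,M,T,d,s,\epsilon$ and $\delta$.

## 3 GumbelLASSO: A Private Convex Estimator

Let $m=2d+1$ and let $\Delta$ be the probability simplex on $\{0,\dots,2d\}$. The matrix $A=[0,\,I_d,\,-I_d]$ maps $\Delta$ onto the unit $\ell_1$ ball. Put $\varphi(t)=\int_0^t\log(1+mu)\,du$.

**Algorithm 1** `GumbelLASSO`$(X,y,\epsilon,\delta)$

1. Set $\Lambda=\Lambda_n$, $\ b=1000\Lambda\sqrt{k_n}/(n\epsilon)$ and $\lambda=4\sqrt{\Lambda/n}+8b\Lambda$. If $b>1$, return $0$.
2. Draw $Z_0,\dots,Z_{2d}$ independently with $\mathbb P(Z_j\le t)=\exp(-e^{-t})$.
3. Let $W$ minimize $J(w)-\langle Z,w\rangle$ over $\Delta$, where
$$J(w)=\frac1b\Big[\frac1{2n}\|y-XAw\|_2^2+\lambda(1-w_0)\Big]+\frac1{200\Lambda}\sum_j\varphi(w_j).$$
4. Return $\hat\theta=AW$.

This estimator is convex-penalized. To obtain $\Psi(z)$, multiply the objective by $b$ and minimize its data-independent terms over $\{w\in\Delta:Aw=z\}$. If $b>1$, take the convex indicator of $\{0\}$.

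**Proposition 1** (Privacy). *Algorithm 1 is $(\epsilon,\delta)$-differentially private.*

**Theorem 1** (Estimation error). *Suppose the records are i.i.d., Assumption 2.1 holds and $\mathbb E\,xx^\top\succeq\kappa I$. Then Algorithm 1 satisfies*

$$\mathbb E\|\hat\theta-\theta\|_2=O\left(\frac1\kappa\Big(\sqrt{\frac{s\Lambda_n}n}+\frac{\Lambda_n^2\sqrt{sk_n}}{n\epsilon}\Big)\right).$$

**Discussion.** On every dataset, $W$ has $O(k_n)$ nonzero coordinates with high probability. Its exact density shows that the privacy loss scales with the square root of this number. The guarantee concerns the exact minimizer, so the server must not release intermediate solver iterates.

## 4 Privacy and Utility Guarantees for Bandits

**Theorem 2** (Regret). *The episodic greedy algorithm using Algorithm 1 is $(\epsilon,\delta)$-JDP and $(\epsilon,\delta)$-Fed-JDP. That is, when one client's contexts and rewards in one round change, the joint law of all other actions changes by at most $(\epsilon,\delta)$. Under Assumptions 2.1 and 2.2, with $N=MT$,*

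$$\mathbb E R(T)\le2M+O\left(\frac\nu\kappa\Big(\sqrt{sN\Lambda_N}+\frac{\Lambda_N^3\sqrt{sk_N}}\epsilon\Big)\right).$$

For comparison, we record that the source paper's privacy term is attainable on the same instances once convexity is dropped. This is a routine use of the exponential mechanism.

**Proposition 2** (Unrestricted benchmark). *Under Assumptions 2.1 and 2.2, some private episodic greedy algorithm has expected regret at most $2M+\tilde O\big(\frac\nu\kappa(\sqrt{sMT}+s^{3/2}/\epsilon)\big)$.*

## 5 Lower Bounds

In both theorems, $C$ is a sufficiently large absolute constant.

**Theorem 3** (Lower bound: estimation). *Let $n\ge C$, $\delta\le1/(Cn)$ and $\eta\ge0$. Suppose that $\bar k=\min\{k_n,\,s/(C\eta)\}$ is at least $s$. Let $X$ have independent uniform $\pm1$ entries, and let $\xi$ be uniform on $[-1,1]^n$. For every private $(1+\eta)$-Lipschitz estimator, there is an $s$-sparse $\theta$ with $\|\theta\|_1\le1$ such that*

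$$\mathbb E\|\hat\theta(X,X\theta+\xi)-\theta\|_2\ge\frac{\sqrt{s\bar k}}{Cn\epsilon}.$$

*For convex-penalized estimators, $\bar k=k_n$.*

**Theorem 4** (Lower bound: regret). *Let $T\ge3$, $N=MT$, $\delta\le1/(CN)$ and $k_N\ge C\max\{s,N\epsilon^2\}$. For every convex episodic greedy algorithm, there is a noiseless two-armed instance satisfying Assumptions 2.1 and 2.2, with $\kappa=1/162$ and $\nu=1$, on which*

$$\mathbb ER(T)\ge\frac{\sqrt{sk_N}}{C\epsilon}=\frac1C\min\left\{\frac{\sqrt{sd}}\epsilon,\ \frac{\sqrt s\,(MT)^{1/3}}{\epsilon^{2/3}}\right\}.$$

**Discussion.**

*1. Tightness.* Up to a constant, the condition $k_N\ge CN\epsilon^2$ says that the privacy term exceeds $\sqrt{sN}$. Every algorithm also pays $\Omega(M)$ in the first round, on one of the parameters $\pm e_1$ with random sign contexts. So, for the parameters and constants of Theorem 4, the minimax regret of convex episodic greedy algorithms is $\tilde\Theta(M+\sqrt{sk_N}/\epsilon)$.

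*2. The hard instances.* Their contexts are sub-Gaussian with an absolute constant. They therefore satisfy the source paper's assumptions with $\alpha=0$.

*3. Slight expansion does not help.* The bound for $\eta=0$ persists up to $\eta=s/(Ck_n)$.

*4. Why the exponent is $2/3$.* Approximate fixed points of a nonexpansive map are approximately closed under averaging. Error $r$ at the vectors $\pm e_j$ therefore forces error $O(\sqrt r)$ at their averages. A signed average of $k$ of them has norm $k^{-1/2}$, and privacy prevents its recovery when $k\asymp(n\epsilon)^{2/3}$. Hence $r\gtrsim1/k$.

*5. Regret needs a further step.* Greedy play sees only the direction of the estimate, so heavy shrinkage might seem harmless. We construct four instances on which a single convex penalty can get all four directions right only if it also gets the scale right.

## 6 Conclusion

Replacing peeling by a data-independent convex penalty changes the exponent of the cost of privacy, in both estimation and regret. We determined the new exponent wherever that cost dominates.

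The lower bounds do not apply to the source paper's algorithm as written, because peeling is not Lipschitz. They also leave out penalties that depend on earlier estimates, and procedures that select a support and then refit. For finitely many ADMM steps with fresh noise, we cover only orthogonal local designs and step sizes at most one (Remark D.1). We have not shown that the dependence on $\eta$ in Theorem 3 is tight.

# Appendix

## A Related Work

**Private sparse regression and bandits.** Cai et al. (2021) obtain the privacy term $\tilde\Theta(s/(n\epsilon))$ on well-conditioned designs, using iterative peeling for the upper bound. Chakraborty et al. (2024) bring this estimator to episodic greedy bandits. Chen et al. (2025) obtain an additive cost of privacy in low dimension, and Gu and Cai (2026) study private support recovery. The lower bounds in these works concern all algorithms, so they cannot detect a price of convexity.

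**Convex methods.** Objective perturbation is due to Chaudhuri et al. (2011), and Kifer et al. (2012) extend it to nonsmooth penalties. Those analyses, and the objective perturbation bound of Talwar et al. (2014), calibrate noise to the Euclidean norm of a gradient. That norm is of order $\sqrt d$ here. Cyffers et al. (2023) develop the noisy fixed-point view of private ADMM. Sakata and Tanzawa (2026) analyze output and objective perturbation of the LASSO.

Talwar et al. (2014) and Asi et al. (2021) establish the privacy term $(n\epsilon)^{-2/3}$ for excess risk on the $\ell_1$ ball, attained by iterative Frank–Wolfe methods. Non-private barriers for classes of penalties appear in Zhang et al. (2017) and Celentano and Montanari (2022). We know of no earlier polynomial separation between arbitrary convex penalties and unrestricted private estimators on well-conditioned sparse models.

**Borrowed tools.** Lemma 1 combines the change of variables of Chaudhuri et al. (2011) with the Gumbel-max calculation, which Durfee and Rogers (2019) use for private top-$k$ selection. The Gaussian change of measure in Lemma 2 comes from PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002). Lemma 3 is a fingerprinting or score attack (Bun et al., 2014; Cai et al., 2023). Lemma 4 builds on the averaging inequality for nonexpansive maps (Zarantonello, 1971). Lemma 5 is a form of the principle that privacy prevents overfitting (Dwork et al., 2015).

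## B Proof of Proposition 1

Assume $b\le1$, since otherwise the output is constant. For $g\in\mathbb R^m$, put $\pi_j(g)=e^{-g_j}/\sum_le^{-g_l}$.

For a nonempty index set $S$, choose $j_0\in S$ and parametrize the open face of $\Delta$ with support $S$ by $(w_j)_{j\in S\setminus j_0}$. Let $E_S$ have columns $e_j-e_{j_0}$ for $j\in S\setminus j_0$. Changing $j_0$ is a unimodular change of coordinates, so it affects neither the measure nor the determinant below. Vertices carry counting measure, and an empty determinant is $1$.

**Lemma 1** (Exact density). *Let $J$ be any $C^2$ function near $\Delta$ with positive definite Hessian. On a face with support $S$ of size $k$, the minimizer of $J(w)-\langle Z,w\rangle$ has density*

$$p_J(w)=(k-1)!\ \det\big(E_S^\top\nabla^2J(w)E_S\big)\prod_{j\in S}\pi_j(\nabla J(w)).$$

*Proof.* Write $g=\nabla J(w)$. The point $w$ is the minimizer exactly when some $\chi\in\mathbb R$ satisfies $Z_j=g_j+\chi$ on $S$ and $Z_j\le g_j+\chi$ off $S$.

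The map $(w,\chi)\mapsto Z_S$ is injective by strict convexity. Subtracting coordinate $j_0$ from the others shows that its Jacobian is $\det(E_S^\top\nabla^2J\,E_S)$. Multiplying the Gumbel densities on $S$ by the distribution functions off $S$ gives

$$\Big(\prod_{j\in S}e^{-g_j}\Big)e^{-k\chi}\exp\Big(-e^{-\chi}\sum_le^{-g_l}\Big).$$

The integral over $\chi$ is $(k-1)!\prod_{j\in S}\pi_j(g)$. ∎

**Lemma 2** (Support size). *On every dataset, $|\operatorname{supp}W|\le3k_n$ with probability at least $1-(2m+1)e^{-\Lambda}$.*

*Proof.* If $k_n=d$, the claim is trivial. Otherwise $500\Lambda/b=k_n/2$, and it suffices to bound the probability of supports of size $k>500\Lambda/b$.

Let $B=XA/\sqrt n$, whose columns have norm at most $1$. Let $w^\circ$ minimize $J$ on $\Delta$, and put $v(w)=B(w-w^\circ)/b$. The event $\|Z\|_\infty\le\Lambda$ fails with probability at most $2me^{-\Lambda}$. On this event,

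$$\tfrac b2\|v(W)\|_2^2\le J(W)-J(w^\circ)\le\langle Z,W-w^\circ\rangle\le2\Lambda .$$

We integrate $p_J$ over the points with support size $k$ and $\|v(w)\|_2^2\le4\Lambda/b$.

*The product.* We have $\nabla J(w)=g^\circ+B^\top v(w)+\zeta(w)$, with $g^\circ$ fixed and $\zeta(w)\in[0,1]^m$. Define $f_S(v)=\prod_{j\in S}\pi_j(g^\circ+B^\top v)$. The product in Lemma 1 is then at most $e^kf_S(v(w))$.

Let $G\sim\mathcal N(0,I_n)$. By Jensen's inequality, $\mathbb E\log\pi_j(g+B^\top G)\ge\log\pi_j(g)-\frac12$ for every $g$. A Gaussian shift and a second use of Jensen's inequality give

$$\mathbb Ef_S(G)=\mathbb E\big[f_S(v+G)e^{-\langle v,G\rangle-\|v\|_2^2/2}\big]\ge f_S(v)\,e^{-k/2-\|v\|_2^2/2}.$$

So the product is at most $e^{3k/2+2\Lambda/b}\,\mathbb Ef_S(G)$, which does not depend on $w$. Since the $\pi_j$ sum to one, $\sum_{|S|=k}f_S\le1/k!$.

*The determinant.* The Hessian is $B^\top B/b+\operatorname{diag}(d_j)$, where $d_j=1/(200\Lambda(w_j+1/m))$. If $w_{j_0}$ is the largest coordinate, Hadamard's inequality bounds the determinant by $\prod_{j\in S\setminus j_0}(4/b+2d_j)$.

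Sum over the $k$ choices of $j_0$, and use $1\le\exp(k-k\sum_{j\ne j_0}w_j)$ on the face. Since $\log(1+m)\le\Lambda$, the integral of the determinant is at most

$$ke^k\left(\int_0^1e^{-kt}\Big(\frac4b+\frac1{100\Lambda(t+1/m)}\Big)dt\right)^{k-1}\le ke^k\Big(\frac4{bk}+\frac1{100}\Big)^{k-1}\le ke^ke^{-4(k-1)}.$$

Combining these bounds, the probability for size $k$ is at most $e^{4-3k/2+2\Lambda/b}\le e^{-k}$. The sum over $k>500\Lambda/b$ is at most $e^{-\Lambda}$. ∎

*Proof of Proposition 1.* For $w$ with support $S$ and $g=\nabla J(w)$, define the linear functional

$$U(v)=\sum_{j\in S}v_j-|S|\langle\pi(g),v\rangle .$$

Hoeffding's lemma under the distribution $\pi(g)$ gives

$$\sum_{j\in S}\log\frac{\pi_j(g)}{\pi_j(g+v)}=\sum_{j\in S}v_j+|S|\log\sum_l\pi_l(g)e^{-v_l}\le U(v)+\tfrac12|S|\,\|v\|_\infty^2. \tag{2}$$

Fix $a\in[-1,1]^m$ and $t\in\mathbb R$. The function $J-t\langle a,\cdot\rangle$ has the same Hessian as $J$, and its density integrates to one. Hence (2) implies $\mathbb E\exp(tU(a)-|S|t^2/2)\le1$ under $p_J$. By Markov's inequality,

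$$\mathbb P\big(|S|\le3k_n,\ |U(a)|>\sqrt{6k_n\Lambda}\big)\le2e^{-\Lambda}. \tag{3}$$

Now let $J'$ arise by replacing a record $(x,y)$ with $(x',y')$. Put $a=A^\top x$ and $a'=A^\top x'$. Residuals are at most $3$ in absolute value, so

$$\nabla J'(w)-\nabla J(w)=\frac{c'a'-ca}{nb},\qquad |c|,|c'|\le3 .$$

The scalars $c,c'$ depend on $w$, but the vectors $a,a'$ do not.

Let $H$ be the Hessian with this record omitted. By Cauchy–Schwarz and $\sum_j(w_j+1/m)=2$,

$$\langle a,z\rangle^2\le\|z\|_1^2\le400\Lambda\,z^\top Hz .$$

We have $\nabla^2J=H+aa^\top/(nb)$ and $\nabla^2J'\succeq H$. The matrix determinant lemma therefore bounds the ratio of the determinants in $p_J$ and $p_{J'}$ by $1+400\Lambda/(nb)$.

Apply Lemma 2, and apply (3) to $a$ and $a'$. Outside an event of probability $(2m+5)e^{-\Lambda}\le\delta$, inequality (2) yields

$$\log\frac{p_J(W)}{p_{J'}(W)}\le\frac{400\Lambda}{nb}+\frac{6\sqrt{6k_n\Lambda}}{nb}+\frac{54k_n}{(nb)^2}\le\epsilon .$$

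Thus $W$ is private, and so is $AW$. ∎

## C Proofs of Theorems 1 and 2 and Proposition 2

*Proof of Theorem 1.* If $b>1$, the bound is trivial. Otherwise put $\Sigma=\mathbb E\,xx^\top$. By Hoeffding's inequality and the Gumbel tails, with probability at least $1-1/n$,

$$\|X^\top\xi/n\|_\infty\le2\sqrt{\Lambda/n},\qquad \max_{j,l}|(X^\top X/n-\Sigma)_{jl}|\le4\sqrt{\Lambda/n},\qquad\|Z\|_\infty\le\Lambda. \tag{4}$$

Let $w^*=(1-\|\theta\|_1,\theta^+,\theta^-)$, $v=\hat\theta-\theta$ and $D=\sum_{j\ne0}|W_j-w_j^*|$. Then $\|v\|_1\le D$ and $\|W-w^*\|_1\le2D$. Comparing the objective at $W$ and at $w^*$ gives

$$\tfrac12\|v\|_X^2\le2\sqrt{\Lambda/n}\,D+2b(\Lambda+1)D+\lambda\sum_{j\ne0}(w^*_j-W_j).$$

The first two terms total at most $\lambda D/2$. The sum equals $2\sum_{j\ne0}(w_j^*-W_j)_+-D$. At most $s$ of these positive parts are nonzero, and each is at most the corresponding $|v_i|$. Therefore

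$$\|v\|_X^2+\lambda\|v\|_1\le4\lambda\sqrt s\,\|v\|_2 .$$

Since $\|v\|_1\le2$, we obtain

$$\kappa\|v\|_2^2\le\|v\|_X^2+\lambda\|v\|_1^2\le8\lambda\sqrt s\,\|v\|_2 .$$

Thus $\mathbb E\|v\|_2\le8\lambda\sqrt s/\kappa+2/n$. ∎

*Proof of Theorem 2.* Change one client's data in one round. Given the earlier broadcasts, this changes one record of one episode. That episode's estimate is private by Proposition 1. All other actions and all later broadcasts are computed from the broadcasts so far and unchanged data. This proves privacy.

The first round costs at most $2M$. Given the previous broadcast, the records of an episode are i.i.d. and Theorem 1 applies. A greedy pull for $z$ has expected regret at most

$$2\,\mathbb E\max_a|\langle x_a,z-\theta\rangle|\le2\nu\|z-\theta\|_2 .$$

The estimate from episode $\ell$ is used for at most $2n_\ell$ pulls. The non-private terms form a geometric sum, and there are $O(\log T)$ private terms. ∎

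*Proof of Proposition 2.* Apply the exponential mechanism (McSherry and Talwar, 2007) to the Dantzig score $\|X^\top(y-Xz)\|_\infty/n$ (Candès and Tao, 2007). The candidates are the $s$-sparse points of $n^{-1}\mathbb Z^d$ in the unit $\ell_1$ ball. There are at most $e^{s\Lambda}$ of them, and one is within $s/n$ of $\theta$ in $\ell_1$.

The score has sensitivity $6/n$. With probability $1-1/n$, the selected score is therefore within $O(s\Lambda/(n\epsilon))$ of the minimum. On the first two events of (4), the error $v$ then satisfies

$$\|\Sigma v\|_\infty=O\big(\sqrt{\Lambda/n}+s\Lambda/(n\epsilon)\big).$$

As $v$ is $2s$-sparse, $\kappa\|v\|_2\le\sqrt{2s}\,\|\Sigma v\|_\infty$. Sum over episodes as above. ∎

## D Proof of Theorem 3

Throughout this appendix and the next, $\delta\le1/n$ and $k\le k_n$ is a positive multiple of $s$. Identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^d$, and set

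$$\gamma=10^{-9},\qquad a=\frac{\sqrt k}{20n\epsilon}\le\frac1{20k},\qquad\rho=\frac{ak}{\sqrt s}.$$

Split $[k]$ into blocks of size $s$. Let $\mathcal V$ consist of the vectors with entries $\pm ak/s$ on one block and zeros elsewhere. These have $\ell_1$ norm $ak\le1$ and $\ell_2$ norm $\rho$. Let $\vartheta$ be uniform on $\mathcal V$, and let $\Theta$ be uniform on $[-a,a]^k$. The noise $\xi$ is uniform on $[-1,1]^n$.

Call $X\in[-1,1]^{n\times d}$ *regular* if $\frac12\|v\|_2^2\le\|v\|_X^2\le2\|v\|_2^2$ for all $v\in\mathbb R^k$. With probability at least $1/2$, all singular values of an $n\times k$ random sign matrix are $\sqrt n\pm O(\sqrt k)$ (Vershynin, 2018, Theorem 4.6.1). Since $k\le n^{2/3}$, a random sign design is regular with probability at least $1/2$ once $n$ is large.

We use privacy through the following inequality. Fix the design and the parameter, and let $F$ be a function of the private output with $|F|\le B$. Then, for every $c\in[-1,1]$,

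$$\big|\mathbb E[F\mid\xi_i=c]-\mathbb EF\big|\le2\epsilon\,\mathbb E|F|+2\delta B. \tag{5}$$

To see this, note that the conditional and unconditional output laws are $(\epsilon,\delta)$-indistinguishable. Apply this to the positive and negative parts of $F$, and use $e^\epsilon-1\le2\epsilon$.

**Lemma 3** (Dense vectors are hard). *For regular $X$, every private estimator whose fitted values are continuous in $y$ satisfies*

$$\mathbb P\big(\|\hat\theta(X,X\Theta+\xi)-\Theta\|_X>a\sqrt k/10\big)\ge1/100 .$$

*Proof.* Project $X\hat\theta$ onto the span of the first $k$ columns. Let $\tilde\theta$ be the resulting coefficient vector, clipped to $[-a,a]^k$. For fixed $X$, this is private and continuous in $y$, and

$$\|\tilde\theta-\Theta\|_2^2\le\min\{2\|\hat\theta-\Theta\|_X^2,\ 4a^2k\}. \tag{6}$$

Put $\omega_j=(a^2-\Theta_j^2)/2$. Integration by parts gives $\mathbb E[\Theta_jf(\Theta)]=\mathbb E[\omega_j\,\partial_jf(\Theta)]$ for continuously differentiable $f$. Since the noise is uniform,

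$$\partial_j\,\mathbb E[\tilde\theta_j\mid\Theta]=\frac12\sum_iX_{ij}\big(\mathbb E[\tilde\theta_j\mid\Theta,\xi_i=1]-\mathbb E[\tilde\theta_j\mid\Theta,\xi_i=-1]\big).$$

Let $F_i=\sum_j\omega_jX_{ij}\tilde\theta_j$. Then $|F_i|\le a^3k/2$, and regularity gives $\sum_i|F_i|\le na^3\sqrt{k/2}$. Applying (5) conditionally on $\Theta$,

$$\begin{aligned}\mathbb E\langle\Theta,\tilde\theta\rangle&=\frac12\sum_i\big(\mathbb E[F_i\mid\xi_i=1]-\mathbb E[F_i\mid\xi_i=-1]\big)\\&\le\sqrt2\,n\epsilon a^3\sqrt k+n\delta a^3k\ \le\ \frac{a^2k}8 .\end{aligned}$$

Since $\mathbb E\|\Theta\|_2^2=a^2k/3$, we get $\mathbb E\|\tilde\theta-\Theta\|_2^2\ge a^2k/12$. By (6), the probability $p$ in the lemma satisfies $1/12\le1/50+4p$. ∎

**Lemma 4** (Accuracy spreads to dense vectors). *Let $X$ be regular and $\eta\le\gamma s/k$. Let $G$ be a random map from the unit $\ell_1$ ball of $\mathbb R^k$ to $\mathbb R^d$. Suppose that $G$ is independent of $\vartheta$ and $\Theta$, and is $(1+\eta)$-Lipschitz for $\|\cdot\|_X$. If*

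$$\mathbb P\big(\|G(\vartheta)-\vartheta\|_X>\gamma a\sqrt s\big)\le\gamma,$$

*then $\mathbb P\big(\|G(\Theta)-\Theta\|_X>a\sqrt k/20\big)\le1/1000$.*

*Proof.* Couple the two vectors as follows. Given $\Theta$, choose a uniform block and give its coordinates independent signs with means $\Theta_j/a$. The resulting $\vartheta$ is uniform on $\mathcal V$, and $\mathbb E[\vartheta\mid\Theta]=\Theta$.

Call $\vartheta$ *bad* if $\|G(\vartheta)-\vartheta\|_X>\gamma a\sqrt s$, and *good* otherwise. Let $q$ be the probability that it is bad given $(G,\Theta)$. By Markov's inequality, $q\le10^{-6}$ except with probability $1/1000$. Fix such a pair $(G,\Theta)$.

Put $\bar\theta=\mathbb E[\vartheta\mid\text{good}]$ and $\beta=\mathbb E[\vartheta\mathbf 1_{\rm bad}]$. Then $\|\beta\|_\infty\le a$ and $\|\beta\|_1\le qak$, so $\|\beta\|_2\le a\sqrt{qk}$. Hence

$$\|\bar\theta-\Theta\|_2=\frac{\|q\Theta-\beta\|_2}{1-q}\le4a\sqrt{qk}.$$

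Let $V^2=\mathbb E[\|\vartheta-\bar\theta\|_X^2\mid\text{good}]\le2\rho^2$. The bias–variance identity and the Lipschitz property give

$$\|G(\bar\theta)-\bar\theta\|_X^2+V^2=\mathbb E\big[\|G(\bar\theta)-\vartheta\|_X^2\mid\text{good}\big]\le\big((1+\eta)V+\gamma a\sqrt s\big)^2 .$$

It follows that

$$\|G(\bar\theta)-\bar\theta\|_X^2\le3\eta V^2+4\gamma a\sqrt s\,V+\gamma^2a^2s\le12\gamma a^2k .$$

Finally, $\|G(\Theta)-\Theta\|_X\le3\|\Theta-\bar\theta\|_X+a\sqrt{12\gamma k}<a\sqrt k/20$. ∎

The next lemma compares $\|\cdot\|_X$ with $\|\cdot\|_2$ even when $d\gg n$.

**Lemma 5** (Private vectors do not overfit). *Let $v$ be a private function of $n$ i.i.d. records.*

*(a) If $\mathbb E\,xx^\top\preceq I$, then $\mathbb P(\|v\|_X>L\|v\|_2)\le3/L^2+n\delta$ for every $L>0$.*

*(b) If $X$ is a random sign matrix, then for every $t>0$,*

$$\mathbb P(\|v\|_2>t)\le32\,\mathbb P\big(\|v\|_2>t,\ \|v\|_X\ge\|v\|_2/12\big)+32\delta .$$

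*Proof.* Let $v'$ be the output when record $i$ is replaced by an independent copy. It has the law of $v$ and is independent of $x_i$. For $\phi\in[0,1]$, privacy gives $\mathbb E\phi(x_i,v)\le3\,\mathbb E\phi(x_i,v')+\delta$. The same holds with $v$ and $v'$ exchanged.

(a) Take $\phi(x,v)=\min\{1,\langle x,v\rangle^2/(nL^2\|v\|_2^2)\}$, with $\phi(x,0)=0$. Then $\mathbb E\phi(x_i,v)\le3/(nL^2)+\delta$. The event in question implies $\sum_i\phi(x_i,v)\ge1$, so Markov's inequality applies.

(b) A weighted sum $Y$ of independent signs satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. If its variance is positive, the Paley–Zygmund inequality gives

$$\mathbb P\big(|Y|>\tfrac12\sqrt{\mathbb EY^2}\big)\ge3/16 . \tag{7}$$

Let $\mathcal A=\{\|v\|_2>t\}$, and let $f$ be the fraction of rows with $|\langle x_i,v\rangle|>\|v\|_2/2$. By (7) and privacy, $\mathbb E[f\mathbf 1_{\mathcal A}]\ge\mathbb P(\mathcal A)/16-\delta$. On the other hand,

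$$\mathbb E[f\mathbf 1_{\mathcal A}]\le\mathbb P(\mathcal A)/32+\mathbb P(\mathcal A,\ f\ge1/32).$$

It remains to note that $f\ge1/32$ implies $\|v\|_X\ge\|v\|_2/12$. ∎

*Proof of Theorem 3.* Let $k$ be the largest multiple of $s$ not exceeding $\bar k$. Then $k\ge\bar k/2$, and $\eta\le\gamma s/k$ for large $C$.

Fix a regular $X$ and put $G(\theta)=\hat\theta(X,X\theta+\xi)$. By Lemma 3, the conclusion of Lemma 4 fails for this $G$. Therefore

$$\mathbb P\big(\|\hat\theta(X,X\vartheta+\xi)-\vartheta\|_X>\gamma a\sqrt s\big)>\gamma . \tag{8}$$

Now average over the random sign design. For some fixed $\theta\in\mathcal V$, the error $v=\hat\theta-\theta$ satisfies $\|v\|_X>\gamma a\sqrt s$ with probability at least $\gamma/2$.

Choose $L$ and $C$ so that $3/L^2+n\delta\le\gamma/4$. By Lemma 5(a), with probability at least $\gamma/4$,

$$\|v\|_2>\frac{\gamma a\sqrt s}L=\frac\gamma{20L}\cdot\frac{\sqrt{sk}}{n\epsilon}.\qquad∎$$

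**Remark D.1** (ADMM with fresh noise). Suppose each client holds $n/M$ records with empirical Gram matrix $I$. Run consensus ADMM on the averaged local squared losses, with step $\tau\le1$, relaxation $\omega\in(0,1]$ and a data-independent start. Let the server use a fresh data-independent convex proximal map $P_i$ in iteration $i$, and allow any data-independent additive noise. The average dual variable obeys

$$\bar u_{i+1}=(1-\omega)\bar u_i+\omega\Big[\frac{1-\tau}{1+\tau}(2P_i-I)\bar u_i+\frac{2\tau}{1+\tau}\cdot\frac{X^\top y}n\Big]+\text{noise}.$$

Since $2P_i-I$ is nonexpansive, induction shows that $P_i(\bar u_i)$ is $1$-Lipschitz in $X^\top y/n$. So (8) holds on this design for every iterate that is private, and here $\|\cdot\|_X=\|\cdot\|_2$.

## E Proof of Theorem 4

The hard bandit instances are noiseless, while Lemma 3 uses noise. The following lemma connects the two.

**Lemma 6** (Noise barely moves a private convex estimator). *Fix $X$, a parameter with $\|\theta\|_1\le1$, and a private convex-penalized estimator. Let $v_0$ and $v_1$ be its errors on the responses $X\theta$ and $X\theta+\xi$, using the same penalty. For every $t>0$,*

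$$\mathbb P\big(\|v_0\|_X\le t/2,\ \|v_1\|_X>t\big)\le(16\epsilon+32/\sqrt n)/t .$$

*Proof.* Call the event $\mathcal E$. We may assume $t\ge1/\sqrt n$. Put $D=\|v_1-v_0\|_X$ and $Y=\langle\xi,Xv_0\rangle/(n\|v_0\|_X)$, with $Y=0$ if $Xv_0=0$. Since $v_0$ is independent of $\xi$, we have $\mathbb EY^2\le1/n$. By (1),

$$\tfrac1n\langle\xi,Xv_1\rangle\ge D^2-|Y|(D+\|v_1\|_X)\ge\tfrac12D^2-\tfrac12Y^2-|Y|\,\|v_1\|_X .$$

Let $w=Xv_1/\max\{\|v_1\|_X,t\}$. On $\mathcal E$ we have $D\ge\|v_1\|_X/2$. Therefore

$$\tfrac1n\langle\xi,w\rangle\ge\tfrac t8\mathbf 1_{\mathcal E}-\tfrac{Y^2}{2t}-|Y| .$$

The vector $w$ is a function of the private output, and $\|w\|_2\le\sqrt n$. Applying (5) to each coordinate gives $\mathbb E\langle\xi,w\rangle/n\le2\epsilon+2\delta\sqrt n$. Take expectations and rearrange. ∎

*Proof of Theorem 4.* Let $\ell$ be the last episode whose successor is complete, and put $n=n_\ell\in[N/8,N]$. Let $k$ be the largest multiple of $s$ not exceeding $k_n$. The hypotheses, together with $k^3\le n^2\epsilon^2$, give

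$$k\ge k_N/8\ge2s,\qquad n\epsilon^2/k\le8/C,\qquad n/k^2\ge C/8 . \tag{9}$$

Set $q=\gamma/2500$, $L=\sqrt{6/q}$ and $h=c_0s/k$. We choose the absolute constant $c_0$ small enough and then $C$ large enough. Constants in $O(\cdot)$ depend on neither. For large $C$, the bound in Lemma 5(a) is at most $q$. That lemma applies in particular to vectors independent of the sample.

**1. The instances.** Take unit vectors $u,u'\in\mathcal V/\rho$ supported on different blocks. Let $Q$ be the projection onto $\{u,u'\}^\perp$. Instance $(u,u')$ has parameter $\rho u$, no noise, and two arms with contexts $x$ and $-x$, where

$$x=\tfrac13(\zeta u+\zeta'u'+Q\sigma).$$

Here $\sigma$ is uniform on $\{\pm1\}^d$, and $(\zeta,\zeta')$ is independent of it. With probability $1/2$, $(\zeta,\zeta')=\pm(\frac12,1)$ with a uniform common sign. Otherwise $(\zeta,\zeta')=(\pm h,\pm1)$ with independent uniform signs, and we call $x$ a *test context*.

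Since $\|Q\sigma\|_\infty\le2$, we have $\|x\|_\infty\le1$. The matrix $9\,\mathbb E\,xx^\top$ is the identity on $\{u,u'\}^\perp$. In the basis $(u,u')$ it equals

$$\begin{pmatrix}1/8+h^2/2&1/4\\1/4&1\end{pmatrix}.$$

Its eigenvalues lie in $[1/18,\,5/4]$, so Assumption 2.2 holds as claimed.

Negating a record does not change the squared loss. Whichever arms were played, the estimate from episode $\ell$ is therefore the estimate from $n$ i.i.d. records $(x,\langle x,\rho u\rangle)$.

**2. Low regret forces the right direction.** Write the estimate as $z=\rho(tu+v)$ with $v\perp u$. Call it *aligned* if $t>0$ and $\|v\|_2\le2ht$.

On a test context, $3\langle x,z\rangle/\rho=\zeta t+Y$. Here $Y$ is a weighted sum of signs with variance $\|v\|_2^2$, independent of $\zeta$. If $z$ is not aligned, there are two cases.

- If $t>0$, then (7) and symmetry show that the wrong arm is played with probability at least $3/32$.
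- If $t\le0$, the wrong arm is played whenever $\zeta=-h$ and $Y\ge0$. This has probability at least $1/4$.

Each such mistake costs $2h\rho/3$, and the next episode has $2n$ pulls. If alignment fails with probability more than $q$ on some instance, the expected regret there is at least

$$\frac{qnh\rho}{16}=\frac{qc_0}{320}\cdot\frac{\sqrt{sk}}\epsilon,$$

which proves the theorem. Suppose instead that alignment fails with probability at most $q$ on every instance. We derive a contradiction.

**3. Four directions force the right scale.** Fix $u,u'$. Number the instances $(u,u')$, $(u',u)$, $(-u,-u')$, $(-u',-u)$ from $1$ to $4$. Run the estimator on four independent samples with one common penalty.

Instance $i$ has parameter $\rho u_i$, estimate $z_i=\rho(t_iu_i+v_i)$ and empirical inner product $\langle\cdot,\cdot\rangle_i$. Define a symmetric array by

$$\beta_{ii}=1,\qquad\beta_{12}=\beta_{34}=2,\qquad\beta_{13}=\beta_{24}=-1,\qquad\beta_{14}=\beta_{23}=-2 .$$

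With probability at least $1-36q$, all four estimates are aligned and, for all $i,j$,

$$|\langle u_i,u_j\rangle_i-\beta_{ij}/72|\le h,\qquad\|v_j\|_i\le L\|v_j\|_2 .$$

The first bound follows from Chebyshev's inequality, since $nh^2$ is large by (9). The second is Lemma 5(a). We also always have $\|u_j\|_i\le1$.

On this event, apply (1) to a pair $i\ne j$. Write $\mu=t_i+t_j>0$ and $D=t_i-t_j$. After division by $n\rho^2$, the first term of (1) is

$$\big\langle(1-t_i)u_i-v_i,\ t_ju_j-t_iu_i+v_j-v_i\big\rangle_i=\tfrac1{72}(1-t_i)(\beta_{ij}t_j-t_i)+O(h\mu(1+\mu)).$$

Adding the symmetric term and simplifying gives

$$(\beta_{ij}-1)\mu(2-\mu)+(\beta_{ij}+1)D^2\le O(h\mu(1+\mu)). \tag{10}$$

We use (10) for each value of $\beta_{ij}$ in turn.

- The two pairs with $\beta_{ij}=-1$ have $\mu\le2+O(h)$. Thus every $t_i\le3$, and $\sum_it_i\le4+O(h)$.
- The two pairs with $\beta_{ij}=2$ have $\mu\ge2-O(h)$. So $\sum_it_i=4\pm O(h)$, and all four pair sums considered so far are $2\pm O(h)$. For these two pairs, (10) now gives $D^2=O(h)$. Hence every $t_i=1\pm O(\sqrt h)$.
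- For the two pairs with $\beta_{ij}=-2$, we get $3\mu(\mu-2)\le D^2+O(h)=O(h)$. Their sums total $4\pm O(h)$, so each is $2\pm O(h)$.

All six pair sums are $2\pm O(h)$, and so every $t_i=1\pm O(h)$. In particular, $f=z_1-\rho u$ satisfies

$$\|f\|_2=O(h\rho),\qquad\|f\|_{X_1}=O(h\rho),$$

where $X_1$ is the design of instance $1$.

**4. Transfer to a common design.** Let $X$ be an independent random sign matrix. Let $v$ be the error of the estimator on $(X,\rho Xu)$, with the same penalty. By (1),

$$\|v\|_X^2\le\|v\|_X\|f\|_X+\|v\|_{X_1}\|f\|_{X_1}.$$

The vector $f$ is independent of $X$, and $v$ is independent of $X_1$. So $\|f\|_X\le L\|f\|_2$ and $\|v\|_{X_1}\le L\|v\|_2$, except with probability $2q$.

Consequently, outside an event of probability $38q$, the inequality $\|v\|_X\ge\|v\|_2/12$ implies $\|v\|_2\le L'h\rho$ for an absolute constant $L'$. Both parts of Lemma 5 now give

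$$\mathbb P(\|v\|_X>LL'h\rho)\le32(38q+\delta)+q<\gamma/2 .$$

Since $h\rho=c_0a\sqrt s$, we may take $c_0\le\gamma/(LL')$. Then, for every $\theta\in\mathcal V$,

$$\mathbb P\big(\|\hat\theta(X,X\theta)-\theta\|_X>\gamma a\sqrt s\big)<\gamma/2 .$$

**5. The contradiction.** Average over $\theta\in\mathcal V$. The design is regular with probability at least $1/2$. Hence there is a regular $X$ for which $G(\theta)=\hat\theta(X,X\theta)$ satisfies the hypothesis of Lemma 4. For this $X$, the noiseless error at $\Theta$ is at most $a\sqrt k/20$ in $\|\cdot\|_X$, except with probability $1/1000$.

Apply Lemma 6 conditionally on $\Theta$, with $t=a\sqrt k/10=k/(200n\epsilon)$. Its bound is at most

$$3200\,\frac{n\epsilon^2}k+6400\sqrt{\frac{n\epsilon^2}k},$$

which is below $1/1000$ for large $C$, by (9). Therefore

$$\mathbb P\big(\|\hat\theta(X,X\Theta+\xi)-\Theta\|_X>a\sqrt k/10\big)\le2/1000 .$$

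This contradicts Lemma 3. ∎
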